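\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Question}

\def\s{\sigma}
\def\W{\mathcal{W}}
\def\dk{\Delta(K)}

\begin{document}

\title{A One-Step Inequality for the Value of Information\\ in Stationary Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker repeatedly guesses the state of a $k$-state Markov chain and learns whether each guess was right. Only her $n$'th guess earns a payoff, which lies in $[0,1]$. Shaiderman and Solan proved that, for a stationary chain, the optimal payoff $v_n$ is non-decreasing and lies within $(1-1/k)^{n-1}$ of its limit $v_\infty$. We give a proof of a few lines, by showing that $v_\infty-v_n\leq k(v_{n+1}-v_n)$. The same inequality yields their characterization of the predictive learning index. We also shorten the proof of their bounds for ergodic chains with an arbitrary prior, and show that the rate $1-1/k$ is optimal to first order in $1/k$.
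\end{abstract}

\noindent\textbf{Subject Classification:} Decision analysis: Theory. Dynamic programming: Markov, finite state.

\section{Introduction}\label{Sec:Intro}

Someone who must predict a moving state at a fixed date may start watching it early or late. How much does she lose by starting late? Shaiderman and Solan \cite{SS} answered this question for a stationary Markov chain observed through yes/no queries: the loss is geometrically small in the length of the observation window, at a rate controlled by the number of states alone. The purpose of this paper is to derive their theorem from a comparison of two consecutive horizons.

\paragraph{The model.}
Let $\{X_j\}_{j\geq1}$ be a Markov chain on $K=\{1,\dots,k\}$ with transition matrix $M$ and prior $q$, so that $X_1$ has law $q$. At stage $j$ the decision maker uses her earlier signals to pick an action $\xi_j\in K$. She then receives a signal, which is \emph{positive} if $X_j=\xi_j$ and \emph{negative} otherwise. Her actions do not affect the chain. In the $n$-stage problem she is paid $u(X_n,\xi_n)$. Throughout, the utility is a function $u:K\times K\to[0,1]$, as in \cite[Subsection 3.2]{SS}. The \emph{value} $v_n(q)$ is her maximal expected payoff.

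\paragraph{The object we are interested in.}
For an invariant distribution $\pi$ of $M$, we compare the gain from one more stage, $v_{n+1}(\pi)-v_n(\pi)$, with the gain from arbitrarily many more stages.

\paragraph{Main Results.}
Theorem \ref{Thm1} shows that the second gain is at most $k$ times the first, and deduces the main theorem of \cite{SS} with no additional hypothesis. The reason is as follows. No amount of earlier observation is worth more than being told the state just before the last $n$ stages. The worth of that information is a sum of $k$ non-negative terms, one for each state. A single extra query collects whichever term the decision maker likes.

Theorem \ref{Thm2}, on the predictive learning index, is an immediate consequence. Proposition \ref{Prop1} addresses the sharpness of the geometric bound, a question left open in \cite{SS}. Theorem \ref{Thm3} recovers, with smaller error terms, the bounds of \cite{SS} for ergodic chains and general priors.

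\paragraph{Managerial Insights.}
In a stationary environment, the length of the observation window can be chosen by a myopic test. If starting one day earlier adds at most $\varepsilon/k$ to the value, then no earlier start adds more than $\varepsilon$.

\paragraph{Related Literature.}
The only earlier proof of the geometric bound that we know of is that of Shaiderman and Solan \cite{SS}. It takes place in a Markov decision problem on an enlarged space of beliefs. Using convexity, they show that $\Phi_n(\pi):=\sum_i\pi(i)v_n(m_i)$, where $m_i$ is the $i$'th row of $M$, is non-increasing and bounds the limit value from above. They then analyze a strategy that guesses at random until its first positive signal, and prove by induction that the state discovered has law $\pi$, given the time of discovery. The learning index receives a separate proof.

We keep two of their ideas. One is the upper bound $\Phi_n(\pi)$, which we obtain by conditioning once. The other is to put an extra stage in front of an optimal $n$-stage decision tree, which they do in their Claim 1 under the assumption $v_{n+1}(\pi)=v_n(\pi)$. Our contribution is to compute what the extra stage earns without that assumption. This removes the need for the belief process, the monotonicity of $\Phi_n(\pi)$, the randomization, and the analysis of the first positive signal. No result of \cite{SS} is used in our proofs.

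The other ingredients are classical. For partially observed chains, the linearity of the payoff of a fixed strategy in the prior underlies the work of Smallwood and Sondik \cite{Smallwood}, and upper bounds obtained by revealing a state are surveyed by Hauskrecht \cite{Hauskrecht}. Closing a $1/k$ fraction of the remaining gap at each step, by taking the best of $k$ terms, is the device used by Nemhauser, Wolsey, and Fisher \cite{NWF} to analyze the greedy algorithm.

\paragraph{Organization of the Paper.}
Section \ref{Sec:Main} states the results. Section \ref{Sec:Trees} records two elementary identities, and Section \ref{Sec:Proofs} contains the proofs. A reader who wants only the main theorem needs Section \ref{Sec:Trees} and Subsection \ref{Subsec:Proof1}. Section \ref{Sec:Discussion} discusses other signals and what remains open.

\paragraph{Notations.}
Elements of $\dk$, the set of distributions on $K$, are row vectors, and $\delta_i$ is the point mass at $i$. Thus $m_i=\delta_iM$, and $\pi$ is invariant if $\pi M=\pi$. To cover $k=1$ we set $0^0=1$.

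\section{Main Results}\label{Sec:Main}

\subsection{Stationary Markov Chains}

The following is Theorem 1 of \cite{SS}, with inequality \eqref{Eq:Step} added.

\begin{theorem}\label{Thm1}
Let $\pi$ be an invariant distribution of an arbitrary stochastic matrix $M$. Then $v_n(\pi)$ is non-decreasing in $n$, with a limit $v_\infty(\pi)\in[0,1]$. For every $n\geq1$,
\begin{equation}\label{Eq:Step}
v_\infty(\pi)-v_n(\pi)\leq k\,\bigl(v_{n+1}(\pi)-v_n(\pi)\bigr),
\end{equation}
and
\begin{equation}\label{Eq:Rate}
0\leq v_\infty(\pi)-v_n(\pi)\leq\left(1-\frac1k\right)^{n-1}.
\end{equation}
\end{theorem}

The next result indicates how much room these inequalities leave.

\begin{proposition}\label{Prop1}
Consider stationary chains and utilities with values in $[0,1]$.
\begin{itemize}
\item[(a)] The exponent $n-1$ in \eqref{Eq:Rate} can always be replaced by $n$.
\item[(b)] For every $k\geq4$ there are a chain and a utility for which
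\[
v_\infty(\pi)-v_1(\pi)=k\bigl(v_2(\pi)-v_1(\pi)\bigr)>0.
\]
\item[(c)] If $k=s^2$ for an integer $s\geq2$, there are a chain and a utility for which
\[
v_\infty(\pi)-v_n(\pi)\geq\left(1-\frac1s\right)\exp\left(-\frac{n-1}{(s-1)^2}\right),\quad\forall n\geq1.
\]
\end{itemize}
\end{proposition}

By (a), the upper bound in \eqref{Eq:Rate} is never attained when $k\geq2$. By (c), however, there is no constant $c>1$ such that the base $1-1/k$ can be replaced by $1-c/k$ for all large $k$, even with a prefactor depending on $k$. Indeed, $1-c/k\leq e^{-c/s^2}$, and $c/s^2>1/(s-1)^2$ for large $s$.

\subsubsection{The Predictive Learning Index}

Following \cite{SS}, the \emph{predictive learning index} $i(\pi,M)$ is the first $n$ with $v_n(\pi)=v_\infty(\pi)$, and is $+\infty$ if there is none. The next statement is Theorem 2 of \cite{SS}.

\begin{theorem}\label{Thm2}
Let $\pi$ be invariant. If $v_{n+1}(\pi)=v_n(\pi)$, then $v_N(\pi)=v_n(\pi)$ for all $N\geq n$. Hence $i(\pi,M)=\inf\{n\geq1: v_{n+1}(\pi)=v_n(\pi)\}$.
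\end{theorem}

\subsection{General Prior}

Suppose that $M$ is ergodic, that is, irreducible and aperiodic. Its invariant distribution $\pi$ is then unique and has full support. As in \cite{SS}, let $d_n(M):=\sup_{q\in\dk}\Vert qM^n-\pi\Vert_1$, and let $\W_n(M)$ be the supremum, over priors and strategies, of the probability that the first $n$ signals are all negative.

\begin{theorem}\label{Thm3}
If $M$ is ergodic, then for every $q\in\dk$ and $n\geq2$,
\[
-\frac{d_{\lceil n/2\rceil}(M)}{2}-\left(1-\frac1k\right)^{\lfloor n/2\rfloor-1}
\leq v_n(q)-v_\infty(\pi)\leq\frac{\W_{n-1}(M)}{\min_{i}\pi(i)}.
\]
\end{theorem}

This implies Theorem 3 of \cite{SS}. The lower bound there has $\min_i\pi(i)$ in place of the denominator $2$. The upper bound there is $\W_{n-1}(M)/\min(M^{k^2})+(1-1/k)^{n-2}$, where $\min(M^{k^2})$ is the least entry of $M^{k^2}$. This entry is at most $\min_i\pi(i)$, because $\pi=\pi M^{k^2}$.

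\section{Strategies and Payoffs}\label{Sec:Trees}

An $n$-stage \emph{strategy} $\s$ assigns an action to each string of fewer than $n$ signals. Let $u_n(q,\s)$ be its expected payoff under the prior $q$. There are finitely many strategies, and $v_n(q)=\max_\s u_n(q,\s)$. Randomizing would only average these payoffs.

Conditioning on $X_1$ shows that the payoff is linear in the prior:
\begin{equation}\label{Eq:Linear}
u_n(q,\s)=\sum_{i\in K}q(i)\,u_n(\delta_i,\s).
\end{equation}
Now let $t,n\geq1$, and let $\tau$ be a $(t+n)$-stage strategy. The states $X_1,\dots,X_t$ determine the first $t$ signals, and hence the $n$-stage strategy $\tau'$ by which $\tau$ continues. Given these states, the rest of the chain is a Markov chain with prior $m_{X_t}$. Therefore
\begin{equation}\label{Eq:Markov}
E_{q,\tau}\bigl[u(X_{t+n},\xi_{t+n})\mid X_1,\dots,X_t\bigr]=u_n(m_{X_t},\tau').
\end{equation}

\section{Proofs}\label{Sec:Proofs}

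We write $v_n$ for $v_n(\pi)$, and $v_\infty$ for $v_\infty(\pi)$.

\subsection{Proof of Theorem \ref{Thm1}}\label{Subsec:Proof1}

Fix $n\geq1$ and an optimal $n$-stage strategy $\s$ for the prior $\pi$. Since $\pi=\sum_i\pi(i)m_i$, linearity gives $v_n=\sum_i\pi(i)\,u_n(m_i,\s)$. Put
\[
g_i:=\pi(i)\bigl(v_n(m_i)-u_n(m_i,\s)\bigr)\geq0,\quad i\in K.
\]

With $n+1$ stages, play $i$ first. Continue with an optimal $n$-stage strategy for $m_i$ if the signal is positive, and with $\s$ if it is negative. By \eqref{Eq:Markov} with $t=1$,
\begin{equation}\label{Eq:Lower}
v_{n+1}\geq\pi(i)\,v_n(m_i)+\sum_{j\neq i}\pi(j)\,u_n(m_j,\s)=v_n+g_i,\quad\forall i\in K.
\end{equation}
In particular, the values are non-decreasing, so they have a limit $v_\infty\in[0,1]$.

The right-hand side of \eqref{Eq:Markov} is at most $v_n(m_{X_t})$, and $X_t$ has law $\pi$. Hence
\begin{equation}\label{Eq:Upper}
v_{t+n}\leq\sum_{i\in K}\pi(i)\,v_n(m_i)=v_n+\sum_{i\in K}g_i,\quad\forall t\geq1.
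\end{equation}
Letting $t\to\infty$ and using \eqref{Eq:Lower}, we get
\[
v_\infty-v_n\leq\sum_{i\in K}g_i\leq k\,(v_{n+1}-v_n),
\]
which is \eqref{Eq:Step}. Equivalently, $v_\infty-v_{n+1}\leq(1-1/k)(v_\infty-v_n)$. As $v_\infty-v_1\leq1$, inequality \eqref{Eq:Rate} follows. \qed

\subsection{Proof of Theorem \ref{Thm2}}

By \eqref{Eq:Step} and monotonicity, $v_{n+1}=v_n$ holds if and only if $v_n=v_\infty$, and in that case the values are constant from $n$ on. \qed

\subsection{Proof of Proposition \ref{Prop1}}

(a) For every $N$ we have $u(X_N,\xi_N)\leq\sum_{a\in K}u(X_N,a)$, and each summand has expectation at most $v_1$. Thus $v_\infty\leq kv_1$, so that $v_\infty-v_1\leq(1-1/k)v_\infty\leq1-1/k$. Use this in the last line of the proof of Theorem \ref{Thm1}.

\medskip
(b) Let $M$ be the identity matrix and let $\pi$ be uniform. Put $S_1=\{1,2\}$ and $S_2=K\setminus S_1$. Let $u(i,a)=\mathbf 1\{i\in S_a\}$ for $a\in\{1,2\}$, and $u(i,a)=1-1/k$ for $a\geq3$. Both sets have at most $k-2$ elements, so $v_1=1-1/k$. Trying every state reveals the true one, so $v_\infty=1$.

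In the two-stage problem, the first signal is positive with probability $1/k$, and the decision maker can then earn $1$. After a negative signal, each $S_a$ has probability at most $(k-2)/(k-1)<1-1/k$, so her best payoff is $1-1/k$. Hence $v_2-v_1=1/k^2$, whereas $v_\infty-v_1=1/k$.

\medskip
(c) As in Example 2 of \cite{SS}, we hide a persistent feature that negative signals never reveal with certainty. Split $K$ into $s$ blocks of $s$ states. At each step the chain moves to a uniformly chosen state of its current block. The uniform distribution $\pi$ is invariant, and given the block, the states are independent and uniform on it. Let $u(i,a)=1$ if $i$ and $a$ lie in the same block, and $u(i,a)=0$ otherwise. Put $\theta=1-1/s$.

Playing $r$ times in each block produces a positive signal, and so reveals the block, with probability $1-\theta^r$. Hence $v_\infty=1$.

Take an optimal $n$-stage strategy, and consider the actions it plays when all signals are negative. Suppose that $t_b$ of the first $n-1$ of them lie in block $b$, and that the last one lies in block $b_0$. Given that the chain lives in block $b$, the first $n-1$ signals are all negative with probability $\theta^{t_b}$. If $b\neq b_0$, the payoff is then $0$. By the inequality of arithmetic and geometric means,
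\[
1-v_n\geq\frac1s\sum_{b\neq b_0}\theta^{t_b}\geq\frac{s-1}{s}\,\theta^{(n-1)/(s-1)}.
\]
Finally, $\theta=\bigl(1+\frac1{s-1}\bigr)^{-1}\geq e^{-1/(s-1)}$. \qed

\subsection{Proof of Theorem \ref{Thm3}}

\subsubsection{Proof of the Upper Bound}

For $r\geq1$, let $\ell_r\in K$ maximize $v_r(m_i)$ over $i$, and put $b_r:=v_r(m_{\ell_r})$. By \eqref{Eq:Markov}, $v_{t+r}(p)\leq b_r$ for every prior $p$ and every $t\geq1$. In particular,
\begin{equation}\label{Eq:b}
v_n(q)\leq b_{n-1}\quad\text{and}\quad v_\infty\leq b_r,\quad\forall r\geq1.
\end{equation}

We use the strategy $\s^{**}$ of \cite{SS}, but start it from $\pi$ and omit its waiting phase. In the $n$-stage problem, play $\ell_{n-t}$ at stages $t=1,\dots,n-1$ until a signal is positive. If this happens at stage $T$, continue optimally for the prior $m_{\ell_{n-T}}$. Otherwise put $T=\infty$ and play any final action.

By \eqref{Eq:Markov}, the expected payoff given $T=t<n$ is $b_{n-t}$. Also, $P(T=1)=\pi(\ell_{n-1})$ and $P(T=\infty)\leq\W_{n-1}(M)$. Since payoffs lie in $[0,1]$,
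\begin{align*}
0\geq v_n-v_\infty&\geq\sum_{t=1}^{n-1}P(T=t)\,(b_{n-t}-v_\infty)-P(T=\infty)\\
&\geq\pi(\ell_{n-1})\,(b_{n-1}-v_\infty)-\W_{n-1}(M),
\end{align*}
where the terms with $t\geq2$ were dropped because they are non-negative by \eqref{Eq:b}. Therefore $v_n(q)-v_\infty\leq b_{n-1}-v_\infty\leq\W_{n-1}(M)/\min_i\pi(i)$.

\subsubsection{Proof of the Lower Bound}

As in \cite{SS}, we let the chain mix for $t=\lceil n/2\rceil$ stages. Put $r=\lfloor n/2\rfloor$, and let $\s$ be an optimal $r$-stage strategy for $\pi$. Ignoring the first $t$ signals and then following $\s$ yields $u_r(qM^t,\s)$. The coefficients $u_r(\delta_i,\s)$ in \eqref{Eq:Linear} lie in $[0,1]$, so
\[
v_n(q)\geq u_r(qM^t,\s)\geq v_r-\tfrac12\Vert qM^t-\pi\Vert_1\geq v_\infty-\left(1-\frac1k\right)^{r-1}-\frac{d_t(M)}2,
\]
where the last step uses \eqref{Eq:Rate}. \qed

\section{Discussion and Open Problems}\label{Sec:Discussion}

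\begin{itemize}
\item \emph{Other signals.} Section 5 of \cite{SS} proposes to draw each signal from a finite set, by a lottery that depends on the current state and action. Suppose that for each state $i$ there are an action and a signal such that, under this action, the signal has probability $p_i>0$ in state $i$ and probability $0$ in all other states. An example is a search that may overlook its target but raises no false alarms.

For an invariant prior, the proof of Theorem \ref{Thm1} carries over. Identity \eqref{Eq:Markov} holds if one also conditions on the first $t$ signals, so \eqref{Eq:Upper} is unchanged. Departing from $\s$ only after the signal that certifies $i$ turns \eqref{Eq:Lower} into $v_{n+1}\geq v_n+p_ig_i$. Thus Theorems \ref{Thm1} and \ref{Thm2} hold with $\sum_i1/p_i$ in place of $k$.

\item \emph{The exact rate.} Proposition \ref{Prop1} shows that the one-step inequality can be tight, and that the rate $1-1/k$ is optimal to first order in $1/k$. It does not determine the best rate for a fixed number of states.

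\begin{question}
For a given $k\geq3$, what is the supremum of
\[
\limsup_{n\to\infty}\bigl(v_\infty(\pi)-v_n(\pi)\bigr)^{1/n}
\]
over all stationary chains on $k$ states and all utilities?
\end{question}
\end{itemize}

\end{document}
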